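\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\IP}{\mathbb P}
\newcommand{\IE}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\alg}{\texttt{ACCENT}}

\title{Sharp thresholds for segmenting watermarked texts\\ with arbitrarily many patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
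A text written partly by a watermarked language model contains an unknown number of watermarked segments. Bonnerjee, Roy and Karmakar showed how to recover a bounded number of them when the segments and gaps have polynomial length and the signal is bounded away from zero. We determine how long the segments and gaps need to be, and how accurately the segments can be located. For any number $K$ of segments and any dominated convex classes of conditional pivot laws, we give explicit formulas for the critical segment length, the critical gap length and the minimax localization error. At fixed signal strength the two lengths are logarithmic in the text length. The error at confidence $1-\delta$ is $\log(K/\delta)/(2B)$, where $B$ is the Bhattacharyya distance between the classes. Our upper and lower bounds agree in the leading constant as $K/\delta\to\infty$, uniformly over classes with bounded $B$, including vanishing signals. The upper bounds are attained in time $O(n+K\log^2(K/\delta))$ for a text of length $n$. They need no moment assumptions and allow edited or zero-entropy tokens inside the segments.
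\end{abstract}

\section{Introduction}

A watermark couples the tokens of a large language model to secret pseudo-random keys. A verifier who holds the keys computes a \emph{pivot statistic} at each position. Its law is known when the token is unwatermarked. Otherwise it depends on the next token distribution (NTP), which is unknown and changes with the preceding text \citep{li2025}. Since many documents mix human and machine writing, one wants to find out which passages carry the watermark.

Segmentation methods were proposed by \citet{li2024}, \citet{zhao2024} and \citet{pan2025}. The closest result to ours is Theorem~4.1 of \citet{brk}, who treat the passages as epidemic changes. Their algorithm \texttt{WISER} estimates the number of segments consistently and locates them with error bounded in probability. The theorem assumes that the number of segments is bounded, and that all segments and gaps have length at least of order $n^{\upsilon}\log n$ for some $\upsilon>0$. It also assumes that every watermarked token raises the mean score by a fixed amount, together with compactness and exponential moment conditions. The authors remark that lighter tails permit logarithmic screening blocks, and they treat lengths $\gg\log n$ when the number of segments is bounded and known. They give no lower bound.

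Later work has mostly pursued other targets. \citet{blanchet2026} obtain phase transitions for token-level multiple testing. \citet{sander2026} and \citet{wang2026} select regions with multiplicity corrections, and \citet{he2026} bound watermark proportions simultaneously over regions. To our knowledge, the exact requirements for recovering all segments have not been determined. In this paper we determine them, and we attain them with an algorithm called \alg\ (\textbf{A}lternating \textbf{C}USUM with \textbf{CENT}ering). Our contributions are the following.

Firstly, in \S\ref{se:perspective}, we replace the elevated mean condition by a condition on local averages of the conditional pivot laws. It covers the model of \citet{brk} and allows individual tokens to carry no signal. We then define three critical quantities $\ell^\star$, $g^\star$ and $R^\star$.

Secondly, in \S\ref{se:single}, we give an estimator of a single patch. It takes the center of a set of plausible intervals instead of the best-scoring interval. This halves the leading term of the error bound and yields the optimal constant.

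Thirdly, in \S\ref{se:multiple}, we prove a finite-sample guarantee for any number of patches (Theorem~\ref{thm:upper}) and show that it is sharp (Theorem~\ref{thm:sharp}). Segments slightly longer than $\ell^\star$, with gaps slightly longer than $g^\star$, are counted correctly and located to within about $R^\star$. If either length is slightly below its critical value, no method can reliably count the segments. Longer segments do not reduce the error below $R^\star$.

Finally, we treat a verifier who knows nothing about the signal strength (Corollary~\ref{cor:adaptive}). Under weaker distributional assumptions than those of \citet{brk}, any number of segments can be recovered once lengths and gaps exceed $\log n$ by a prescribed, arbitrarily slowly growing factor.

\subsection{Notations}
For integers $a\le a'$, $(a,a']$ denotes $\{a+1,\dots,a'\}$. We write $|I|$ for cardinality, $\sd$ for symmetric difference, $\|\cdot\|_1$ for the $\ell_1$ norm, and $v_+$, $v_-$ for positive and negative parts. Laws $P,Q$ have densities $p,q$, and their $r$-fold products have densities $p_r,q_r$. Dominating measures are omitted from integrals. Logarithms are natural. Running times count an arithmetic operation or an evaluation of a score function as one step.

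\section{Watermark segmentation: robust testing perspective}\label{se:perspective}

We observe $Y_1,\dots,Y_n$, with values in a standard Borel space and adapted to a filtration $(\cF_t)$. There are $K_0\ge0$ unknown, non-random watermarked segments
\[
I_k=(\tau_{2k-1},\tau_{2k}],\qquad 0\le\tau_1<\tau_2<\dots<\tau_{2K_0}\le n .
\]
The \emph{gaps} are the intervals $(\tau_{2k},\tau_{2k+1}]$, $1\le k<K_0$. The stretches before $I_1$ and after $I_{K_0}$ may have any length. A position has label $1$ if it lies in a segment, and label $0$ otherwise. An interval is \emph{pure of type $i$} if all its positions have label $i$.

\subsection{Pivot statistics and averaged alternatives}
Let $\cQ_0,\cQ_1$ be nonempty convex classes of laws, all dominated by one probability measure $\nu$. Let $w$ be a positive integer, and let $Q_t$ be the conditional law of $Y_t$ given $\cF_{t-1}$.

\begin{assumption}[Averaged alternatives]\label{ass:avg}
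If a window $(jw,(j+1)w]\subseteq(0,n]$ is pure of type $i$, then $w^{-1}\sum_{t=jw+1}^{(j+1)w}Q_t\in\cQ_i$ almost surely.
\end{assumption}

In the usual model, $Y_t=Y(\omega_t,\zeta_t)$ is the pivot of the token $\omega_t$ and the key $\zeta_t$. Each key is independent of the past, and also of the current token if that token is unwatermarked. Assumption~\ref{ass:avg} then holds with $w=1$. The class $\cQ_0=\{P_0\}$ consists of the null law, and $\cQ_1$ is the convex hull of the watermarked pivot laws over the admissible NTPs. Domination is automatic for a finite dictionary $\mathcal W$, since a union bound over tokens gives $Q\le|\mathcal W|P_0$. Windows with $w>1$ accommodate edits; see Appendix~\ref{se:edits}.

Define, for $0<s<1$,
\[
C_{P,Q}(s)=-\log\int p^{1-s}q^s,\qquad
C(s)=\inf_{P\in\cQ_0,\,Q\in\cQ_1}C_{P,Q}(s),\qquad B=C(1/2).
\]
We assume throughout that $0<B<\infty$. This holds under the assumptions of \citet{brk}. Indeed, $Q\ll P_0$ gives $B<\infty$. Suppose that a score $X$ has null mean $\mu_0$ and null variance $\sigma_0^2$, and that $\IE_QX\ge\mu_0+d$ and $\IE_Q(X-\mu_0)^2\le V$ on $\cQ_1$. By the Cauchy--Schwarz inequality,
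\begin{equation}\label{eq:Blower}
d^2\le\int(X-\mu_0)^2(\sqrt{p_0}+\sqrt q)^2\int(\sqrt{p_0}-\sqrt q)^2\le4(V+\sigma_0^2)\,C_{P_0,Q}(1/2).
\end{equation}

For $S\subseteq(0,1)$ and $u,v\ge0$ put
\[
m_S(u,v)=\inf_{s\in S}\frac{(1-s)u+sv}{C(s)},\qquad m=m_{(0,1)} .
\]
This is the sample size at which Chernoff's bound gives a test between the classes with errors $e^{-u}$ and $e^{-v}$. It is nondecreasing in each argument and homogeneous of degree one. The function $C$ is concave and nonnegative. Hence $C(s)/s$ is nonincreasing, $C(s)/(1-s)$ is nondecreasing, and $0<C(s)\le2B$. In particular,
\begin{equation}\label{eq:mbounds}
\frac{\min(u,v)}{2B}\le m(u,v)\le\frac{u+v}{2B}.
\end{equation}
Fix $\delta\in(0,1/4]$ and an integer $K$ with $1\le K\le nB$, which will bound $K_0$. Put
\[
x=\log(nB/\delta),\qquad y=\log(K/\delta),
\]
so that $1<y\le x$. The three critical quantities are
\begin{equation}\label{eq:critical}
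\ell^\star=m(x,y),\qquad g^\star=m(y,x),\qquad R^\star=\frac{y}{2B}.
\end{equation}
By \eqref{eq:mbounds}, both $\ell^\star$ and $g^\star$ lie in $[R^\star,x/B]$. To interpret them, note that the text offers about $nB$ opportunities for a false alarm and about $K$ for a miss. For gaps, the roles of the two classes are exchanged.

\subsubsection{Examples to Assumption \ref{ass:avg}}\label{se:eg}
Let $\cQ_0=\{P_0\}$ on the real line. Suppose that every $Q\in\cQ_1$ stochastically dominates one law $Q_*\in\cQ_1$, and that $\Lambda=q_*/p_0$ is positive and nondecreasing. By H\"older's inequality,
\begin{equation}\label{eq:lfd}
\int p_0^{1-s}q^s\le(\IE_{P_0}\Lambda^s)^{1-s}(\IE_Q\Lambda^{s-1})^s\le\IE_{P_0}\Lambda^s,
\qquad\text{so}\quad C=C_{P_0,Q_*}.
\end{equation}

\begin{example}[Gumbel watermark]
Here $P_0$ is uniform on $(0,1)$. Under the NTP $(\pi_i)$, the pivot has distribution function $\sum_i\pi_iu^{1/\pi_i}$ \citep[Lemma~3.1]{li2025}. Consider all NTPs with $\max_i\pi_i\le1-\Delta$, where $0<\Delta\le1/2$. They are majorized by $(1-\Delta,\Delta,0,\dots)$, and $\pi\mapsto\pi u^{1/\pi}$ is convex. So, as in that paper, this NTP gives the stochastically smallest pivot, and
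\[
C(s)=-\log\int_0^1q_\Delta(u)^s\,du,\qquad q_\Delta(u)=u^{\Delta/(1-\Delta)}+u^{(1-\Delta)/\Delta}.
\]
For $\Delta=1/2$ we get $C(s)=\log(1+s)-s\log2$. When $y=o(\log n)$, this gives
\[
\ell^\star\sim\frac{\log n}{\log2-1/2},\qquad
g^\star\sim\frac{\log n}{1-\log2},\qquad
R^\star=\frac{\log(K/\delta)}{\log(9/8)} .
\]
The three constants are about $5.18$, $3.26$ and $8.49$.
\end{example}

\begin{example}[Irregular Gaussian signals]
Let $P_0=N(0,1)$, and let $\cQ_1$ consist of the mixtures of $N(\mu,1)$, $\mu\ge d$. Then $C(s)=s(1-s)d^2/2$, and
\[
\ell^\star=g^\star=2d^{-2}(\sqrt x+\sqrt y)^2,\qquad R^\star=4d^{-2}y .
\]
\end{example}

\subsection{Critical lengths in the context of epidemic change-points}
For independent Gaussian data with a constant mean on each segment, \citet{jeng2010} and \citet{kou2017} found sharp identification boundaries when segments are few. Kou allows polylogarithmically many segments, requires gaps much longer than the segments, and leaves polynomially many segments as an open problem. For $K=n^\beta$ and minimal length $\ell=n^\upsilon$, with $\beta+\upsilon<1$, the second example gives the boundary
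\[
d\sqrt\ell\sim\big(\sqrt{1-\upsilon}+\sqrt\beta\big)\sqrt{2\log n}.
\]
Theorem~\ref{thm:sharp} thus settles the version of that problem in which the count must be exact and the lower bound $d$ is given. Kou's procedure does not use $d$. The shape of this boundary is familiar from unstructured support recovery \citep{gao2020}. \citet{verzelen2023} obtain optimal rates for piecewise constant means with independent noise, and \citet{kley2024} study one change with an irregular mean.

Our counting step is a block version, for composite classes, of the alternating scheme of \citet{baron2021}, which builds on the CUSUM of \citet{page1954}. They control familywise false alarms for two known laws. The exponent $C$ and the trade-off between the two errors go back to \citet{chernoff1952} and \citet{hoeffding1965}. Adaptively chosen laws were treated by \citet{brandao2020}. For recent finite-sample testing bounds, see \citet{pensia2024} and \citet{vera2026}. Our contribution is the sharp solution of the segmentation problem, for which these testing ideas are the tools.

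\section{Single watermarked patch}\label{se:single}

We first need scores that work simultaneously over both classes. The next lemma is a version of the minimax constructions of \citet{birge1984} and \citet{gjn2015}. It is proved in Appendix~\ref{se:add}.

\begin{lemma}\label{lem:score}
Let $0<s<1$ and $c(s)=C(s)-1/n$. There is a bounded measurable function $h_s$ such that
\[
\sup_{P\in\cQ_0}\IE_Pe^{sh_s}\le e^{-c(s)},\qquad
\sup_{Q\in\cQ_1}\IE_Qe^{-(1-s)h_s}\le e^{-c(s)} .
\]
\end{lemma}

In the examples of \S\ref{se:eg}, $h_s$ is a truncation of $\log\Lambda$ plus a constant. We use the block length
\[
b=w\lceil1/(wB)\rceil,\qquad\text{so that}\quad 1/B\le b\le w+1/B .
\]
\emph{Grid points} are the multiples of $b$ in $[0,n]$, and \emph{grid intervals} are intervals whose endpoints are grid points.

Suppose that grid points $T\le T'\le T''$ bracket a patch: it starts in $[T,T']$ and ends in $[T',T'']$. A \emph{candidate} is a pair of grid points $\theta=(a,a')\in[T,T']\times[T',T'']$. Its score is
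\[
L(\theta)=\sum_{a<t\le a'}h_{1/2}(Y_t).
\]
Let $\tilde\theta$ maximize $L$. This is the analogue of the single-patch estimator of \citet{brk}. We refine it as follows. Given $\alpha\in(0,1)$, put
\[
\lambda=\log(28/\alpha),\qquad J=\Big\lceil\frac{\lambda+\log(3\lambda)}{bB}\Big\rceil,\qquad D=(J+2)b .
\]
Let $\Theta$ be the set of candidates with $\|\theta-\tilde\theta\|_1\le D$, and write $z_\pm(\theta)=a'\pm a$. For each sign, and for $z,z'$ ranging over $z_\pm(\Theta)$, define
\begin{align*}
\Phi_\pm(z)&=\max\{L(\theta):\theta\in\Theta,\ z_\pm(\theta)=z\},\\
Z_\pm&=\{z:\Phi_\pm(z)>\Phi_\pm(z')\text{ whenever }|z'-z|>D\}.
\end{align*}
The set $Z_\pm$ is nonempty, because the condition is vacuous for $z_\pm(\tilde\theta)$. Let $\hat z_\pm=(\min Z_\pm+\max Z_\pm)/2$ and
\begin{equation}\label{eq:center}
\hat\theta=\Big(\frac{\hat z_+-\hat z_-}2,\ \frac{\hat z_++\hat z_-}2\Big).
\end{equation}
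Project $\hat\theta$ onto $[T,T']\times[T',T'']$ and round its coordinates to the nearest integers $\hat a,\hat a'$. The \emph{centered estimate} is $\hat I=(\hat a,\hat a']$.

\begin{theorem}\label{thm:single}
Grant Assumption~\ref{ass:avg}. Let $I=(\tau,\tau']$ be pure of type $1$, and let the possibly empty intervals $(\sigma,\tau]$ and $(\tau',\sigma']$ be pure of type $0$. With probability at least $1-\alpha$, simultaneously for all grid points $T,T',T''$ with
\[
\sigma\le T\le\tau\le T'\le\tau'\le T''\le\sigma',
\]
the centered estimate satisfies
\[
|\hat I\sd I|\le\frac{\lambda+\log(3\lambda)}{2B}+5b .
\]
\end{theorem}

\begin{remark}[Role of centering]
Up to grid effects, the proof places $\tilde\theta$ within $D$ of the truth, and $\hat\theta$ within $D/2$. Using the center of a likelihood set to gain large-deviation efficiency is a known idea; see \citet{ps1998}. Here the rotation $z_\pm$ turns the $\ell_1$ distance between pairs of endpoints into a maximum of two scalar distances, so that each can be centered separately.
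\end{remark}

\section{\alg: segmenting multiple watermarked patches}\label{se:multiple}

It remains to count the patches and bracket them. Fix a nonempty finite set $S\subset(0,1)$ and put
\[
u_{s,0}=c(s)+sh_s,\qquad u_{s,1}=c(s)-(1-s)h_s,\qquad H=x+\log(4|S|).
\]
A grid interval $A$ \emph{refutes} the label $i$ if $\sum_{t\in A}u_{s,i}(Y_t)\ge H$ for some $s\in S$. The algorithm has three stages. Appendix~\ref{se:algo} gives an implementation.

\begin{itemize}[leftmargin=*]
\item \textbf{Blocking stage.} Divide the first $n'=b\lfloor n/b\rfloor$ positions into blocks of length $b$, and discard the rest.
\item \textbf{Counting stage.} Set $T_0=0$. Let the alarm $T_j$ be the first grid point $t>T_{j-1}$ such that some grid interval in $(T_{j-1},t]$ refutes label $0$ (for odd $j$) or label $1$ (for even $j$). Stop when there is no such point. Let $\hat K$ be the number of odd-numbered alarms. If the last alarm is odd-numbered, set $T_{2\hat K}=n'$.
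\item \textbf{Centering stage.} For $1\le k\le\hat K$, let $\hat I_k$ be the centered estimate with brackets $(T_{2k-2},T_{2k-1},T_{2k})$ and $\alpha=\delta/(2\hat K)$.
\end{itemize}

For positive integers $\ell,g$, let $\cM(K,\ell,g)$ be the set of all models satisfying Assumption~\ref{ass:avg} that have at most $K$ segments, all of length at least $\ell$, with all gaps of length at least $g$. Define the success event
\[
\mathcal E(R)=\big\{\hat K=K_0\text{ and }|\hat I_k\sd I_k|\le R\text{ for all }k\le K_0\big\}.
\]

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1/4]$, $1\le K\le nB$ and $\kappa=\log(22|S|)$. Under Assumption~\ref{ass:avg} alone, \alg\ satisfies $\IP(\hat K\le K_0)\ge1-\delta/4$. If
\begin{equation}\label{eq:sep}
\ell\ge m_S(x+\kappa,y+\kappa)+2b,\qquad g\ge m_S(y+\kappa,x+\kappa)+2b,
\end{equation}
then in every model of $\cM(K,\ell,g)$,
\begin{equation}\label{eq:err}
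\IP\big(\mathcal E(R)\big)\ge1-\delta\qquad\text{for}\quad R=\frac{y+\log y+7}{2B}+6b .
\end{equation}
The running time is $O(n|S|+\hat K\log^2(\hat K/\delta))$.
\end{theorem}

The next theorem is our main result. It shows that none of the three leading terms can be improved.

\begin{theorem}\label{thm:sharp}
Let $\delta\in(0,1/4]$, $1\le K\le nB$ and $K(\ell+g)\le n/2$. Suppose that
\[
\xi:=\sqrt{\frac{1+wB}{\log(K/\delta)}}\le\frac1{10}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $\ell\ge(1+3\xi)\ell^\star$ and $g\ge(1+3\xi)g^\star$, then \alg\ with a suitable set $S$ of at most two points satisfies
\[
\inf_{\cM(K,\ell,g)}\IP\big(\mathcal E((1+3\xi)R^\star)\big)\ge1-\delta .
\]
\item If $\ell\le(1-10\xi)\ell^\star$, or if $K\ge2$ and $g\le(1-10\xi)g^\star$, then every estimator based on $Y_1,\dots,Y_n$ satisfies
\[
\inf_{\cM(K,\ell,g)}\IP(\hat K=K_0)<1-\delta .
\]
\item If $0\le R\le(1-10\xi)R^\star-1$, then every such estimator satisfies
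\[
\inf_{\cM(K,\ell,g)}\IP\big(\mathcal E(R)\big)<1-\delta .
\]
\end{enumerate}
\end{theorem}

The numerical constants are absolute, so the classes may vary with $n$ and $B$ may tend to zero. The lower bounds use only independent observations with two fixed laws. In the watermark model, such a sequence is a mixture over deterministic NTP sequences. Parts (b) and (c) therefore hold within the model of \citet{brk}, for every method based on the pivots.

\begin{remark}[Choice of $S$]\label{rem:S}
The algorithm does not take $K$, $\ell$ or $g$ as inputs, but the two-point set in part (a) depends on $K$. This can be avoided. For any $\epsilon\in(0,1]$, Proposition~\ref{prop:grid} gives one set of size $O(\epsilon^{-1}\log(x/\epsilon))$ for which $m_S$ in \eqref{eq:sep} is at most $(1+\epsilon)m$, for every $K$. For fixed $\epsilon$, $\delta$ and bounded $B$, this costs a factor $O(\log\log n)$ in time.
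\end{remark}

For fixed classes we obtain the following phase diagram.

\begin{corollary}\label{cor:phase}
Fix $\cQ_0,\cQ_1$ and $w$. Let $2\le K=n^{\beta+o(1)}$ with $0\le\beta<1$, and let $\ell\sim a_1\log n$ and $g\sim a_0\log n$.
If $a_1>m(1,\beta)$ and $a_0>m(\beta,1)$, then \alg\ can be tuned so that, with probability tending to one uniformly over $\cM(K,\ell,g)$, it runs in time $O(n)$, finds $K_0$, and has error at most $(\beta+o(1))\log n/(2B)$.
If $a_1<m(1,\beta)$ or $a_0<m(\beta,1)$, then no estimator of $K_0$ is uniformly consistent.
\end{corollary}

The sharp constants use knowledge of $\cQ_1$. The guarantee of \citet{brk} also depends on the alternative, through a tuning parameter $\rho$. The next result needs no such knowledge.

\begin{corollary}\label{cor:adaptive}
Let $X_1,\dots,X_n$ be real scores, and let $P_0$ be a known law with mean $\mu_0$ and finite variance. Suppose that the conditional law of $X_t$ is $P_0$ outside the segments. Inside them, suppose it is a law $Q\ll P_0$ with $\IE_QX\ge\mu_0+d$ and $\IE_Q(X-\mu_0)^2\le V$, for unknown constants $d>0$ and $V<\infty$. Fix $\delta\in(0,1/4]$ and any sequence $\psi_n\to\infty$. There is an estimator, depending only on $P_0$, $\delta$ and $(\psi_n)$, with the following property. For all large $n$ and any $K_0$, if all segments and gaps have length at least $\psi_n\log n$, then
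\[
\IP\Big(\mathcal E\big(M\log(\max(K_0,1)/\delta)\big)\Big)\ge1-\delta ,
\]
where $M$ depends only on $P_0$, $d$ and $V$.
\end{corollary}

The distributional assumptions of Theorem~4.1 of \citet{brk} imply those of this corollary. For bounded $K_0$, the corollary gives their error bounded in probability, with $n^\upsilon$ replaced by $\psi_n$. For growing $K_0$, the factor $\log K_0$ is unavoidable by Theorem~\ref{thm:sharp}(c).

\section{Conclusion}
The function $C$ determines the critical segment length, the critical gap length and the minimax localization error, and one fast algorithm attains all three. The constants are exact when $\log(K/\delta)$ is large compared with $1+wB$. We do not determine the exact minimax error for fixed $K$ and $\delta$, or the best constants when $\cQ_1$ is unknown. Our results are theoretical, and we have not compared \alg\ with \texttt{WISER} on real texts.

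\appendix
\begin{center}\Large Appendix\end{center}
Appendix~\ref{se:algo} implements \alg, Appendix~\ref{se:edits} treats edited texts, and Appendix~\ref{se:proof} contains the proofs.

\section{\alg\ algorithm}\label{se:algo}
\begin{enumerate}
\item Set $i=0$, $T_0=0$, and $W_s=0$ for all $s\in S$.
\item For each block $A$ from left to right, update $W_s\leftarrow\big(W_s+\sum_{t\in A}u_{s,i}(Y_t)\big)_+$ for all $s$. If $\max_sW_s\ge H$, record the right endpoint of $A$ as the next alarm, replace $i$ by $1-i$, and reset every $W_s$ to zero.
\item If $i=1$ at the end, append $n'$ to the list of alarms. The list now has $2\hat K$ entries.
\item Compute the centered estimate for each triple $(T_{2k-2},T_{2k-1},T_{2k})$.
\end{enumerate}
Step 2 takes $O(n|S|)$ operations. In Step 4, $L(a,a')$ is a difference of prefix sums, so $\tilde\theta$ is found by two scans. The set $\Theta$ has $O(J^2)$ points, $z_\pm$ takes $O(J)$ values on it, and $J=O(\lambda)$. Step 4 therefore takes $O(n+\hat K\log^2(\hat K/\delta))$ operations.

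\section{Edited and low-entropy texts}\label{se:edits}
The usual model of an edit makes the token independent of its reconstructed key, so that its pivot has law $P_0$. A deterministic NTP has the same effect. Such tokens violate a tokenwise elevated mean condition, but Assumption~\ref{ass:avg} allows them.

Consider the Gumbel watermark, for which every pivot law stochastically dominates $P_0$. Suppose that in each window inside a segment, at least a fraction $f>0$ of the tokens are watermarked under an NTP with largest entry at most $1-\Delta$. The other tokens may be edited or have arbitrary NTPs. Their positions may depend on the past, but not on the current key. The average law on the window then dominates the law with density $1-f+fq_\Delta$. Take $\cQ_1$ to be all absolutely continuous laws on $(0,1)$ with this property. By \eqref{eq:lfd},
\[
C(s)=-\log\int_0^1\big(1-f+fq_\Delta(u)\big)^s\,du .
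\]
This class also covers independent edits at rate $1-f$, and Theorem~\ref{thm:sharp} gives its sharp thresholds. The window length does not affect them as long as $wB=o(\log(K/\delta))$.

\section{Proof of Theoretical Results}\label{se:proof}
The auxiliary Propositions~\ref{prop:avg}--\ref{prop:grid} are stated and proved in \S\ref{se:add}.

\subsection{Proof of Theorem \ref{thm:single}}
We may assume that an admissible triple of brackets exists. Let $\underline\tau\le\tau\le\overline\tau$ be the nearest grid points on each side of $\tau$, and define $\underline\tau',\overline\tau'$ likewise. Every admissible triple satisfies
\[
T\le\underline\tau\le\overline\tau\le T'\le\underline\tau'\le\overline\tau'\le T''.
\]
Thus the corners of the box $[\underline\tau,\overline\tau]\times[\underline\tau',\overline\tau']$ are candidates for every such triple. Let $\Theta_0$ be the non-random set of all candidates of all admissible triples. For $\theta\in\Theta_0$, let $\pi\theta$ be its coordinatewise projection onto the box. This is a corner.

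Passing from $\pi\theta$ to $\theta=(a,a')$ adds pure grid intervals of type $0$ and removes pure grid intervals of type $1$. These intervals are disjoint, since $a\le a'$. Their total length is $r=\|\theta-\pi\theta\|_1\le n$. Lemma~\ref{lem:score} and Proposition~\ref{prop:avg}, applied to these intervals in turn, give
\[
\IP\big(L(\theta)\ge L(\pi\theta)\big)\le\IE e^{(L(\theta)-L(\pi\theta))/2}\le e^{-rc(1/2)}\le e^{1-rB}.
\]
At most $4(j+1)$ points of $\Theta_0$ have $r=jb$. Since $bB\ge1$ and $\lambda>3$, we have $J+1\le\lambda+\log(3\lambda)+2\le3\lambda$. Hence
\[
\sum_{j\ge J}4(j+1)e^{1-jbB}\le4e(J+1)e^{-JbB}\sum_{i\ge0}(i+1)e^{-i}\le28e^{-\lambda}=\alpha .
\]
With probability at least $1-\alpha$, therefore, $L(\theta)<L(\pi\theta)$ for all $\theta\in\Theta_0$ with $\|\theta-\pi\theta\|_1\ge Jb$. Work on this event and fix an admissible triple.

Let $\theta^\circ$ be a corner with the largest score. Any two corners are within distance $2b$, so every candidate satisfies
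\begin{equation}\label{eq:far}
\|\theta-\theta^\circ\|_1>D\quad\Longrightarrow\quad L(\theta)<L(\pi\theta)\le L(\theta^\circ).
\end{equation}
As $L(\tilde\theta)\ge L(\theta^\circ)$, this shows that $\theta^\circ\in\Theta$. We now use the identity $\|\theta\|_1=\max_\pm|z_\pm(\theta)|$. Together with \eqref{eq:far}, it gives $z_\pm(\theta^\circ)\in Z_\pm$.

Each set $Z_\pm$ has diameter at most $D$: of two points farther apart, each would have a strictly larger value of $\Phi_\pm$ than the other. It follows that $|\hat z_\pm-z_\pm(\theta^\circ)|\le D/2$, and so $\|\hat\theta-\theta^\circ\|_1\le D/2$. Projection does not increase this distance, and rounding adds at most $1$. Finally, $\theta^\circ$ is within $2b$ of $(\tau,\tau')$. Hence
\[
|\hat I\sd I|\le|\hat a-\tau|+|\hat a'-\tau'|\le\frac D2+1+2b\le\frac{\lambda+\log(3\lambda)}{2B}+5b .\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:upper}}
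The running time was established in Appendix~\ref{se:algo}.

\medskip\noindent\textbf{Step 1: No false alarms.}
Let $E_1$ be the event that no pure grid interval refutes its own label. Fix a grid point $r<n'$. All nonempty pure grid intervals $(r,t]$ have the same type $i$. By Lemma~\ref{lem:score} and Proposition~\ref{prop:avg}, the process $\exp\sum_{r<j\le t}u_{s,i}(Y_j)$ is a nonnegative supermartingale along their right endpoints, started at $1$. By Ville's maximal inequality, it reaches $e^H$ with probability at most $e^{-H}$. There are at most $n/b\le nB$ choices of $r$, so
\[
\IP(E_1^c)\le nB|S|e^{-H}=\delta/4 .
\]
On $E_1$, for each alarm $T_j$, the interval $(T_{j-1},T_j]$ contains a label $1$ if $j$ is odd and a label $0$ if $j$ is even. The labels therefore contain a subsequence $1,0,1,\dots,1$ with $\hat K$ ones. This gives $\hat K\le K_0$. It proves the first assertion and settles the case $K_0=0$.

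\medskip\noindent\textbf{Step 2: No missed segments or gaps.}
For $1\le j<2K_0$, let $A_j$ be the longest grid interval in $(\tau_j,\tau_{j+1}]$. Its length $r$ is at least $\tau_{j+1}-\tau_j-2b$.

Let $j$ be odd. By \eqref{eq:sep}, some $s\in S$ satisfies $rC(s)\ge(1-s)x+sy+\kappa$. Since $r\le n$ and $\kappa-1\ge\log(8|S|)$, we obtain
\[
rc(s)\ge(1-s)H+s(y+\log8).
\]
If $A_j$ does not refute label $0$, then $\sum_{t\in A_j}h_s(Y_t)<(H-rc(s))/s$. By Proposition~\ref{prop:avg} and Markov's inequality for $\exp\{-(1-s)\sum_{t\in A_j}h_s(Y_t)\}$, this has probability at most
\[
\exp\Big(-rc(s)+\frac{1-s}s\big(H-rc(s)\big)\Big)=\exp\Big(-\frac{rc(s)-(1-s)H}s\Big)\le\frac\delta{8K}.
\]
For even $j$, some $s\in S$ likewise satisfies $rc(s)\ge sH+(1-s)(y+\log8)$. Markov's inequality for $\exp\{s\sum_{t\in A_j}h_s(Y_t)\}$ shows that $A_j$ fails to refute label $1$ with probability at most
\[
\exp\Big(-\frac{rc(s)-sH}{1-s}\Big)\le\frac\delta{8K}.
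\]
So the event $E_2$ that every $A_j$ refutes the opposite label has probability at least $1-\delta/4$.

\medskip\noindent\textbf{Step 3: The alarms interlace the endpoints.}
Put $\tau_0=0$ and work on $E_1\cap E_2$. Let $1\le j<2K_0$ and suppose that $\tau_{j-1}\le T_{j-1}\le\tau_j$, as holds for $j=1$. The interval $(T_{j-1},\tau_j]$ is pure, and its label is the one being tested. By $E_1$, no alarm occurs in it. By $E_2$, an alarm occurs no later than the right endpoint of $A_j$. Thus
\[
\tau_j<T_j\le\tau_{j+1},
\]
and by induction this holds for all $1\le j<2K_0$. With Step 1, it gives $\hat K=K_0$.

Now replace $\tau_{2K_0}$ by $\min(\tau_{2K_0},n')$ and put $\tau_{2K_0+1}=n'$. This changes the last segment by fewer than $b$ positions and preserves $T_{2K_0-1}\le\tau_{2K_0}$. By $E_1$, we have $\tau_{2K_0}\le T_{2K_0}\le n'$, whether $T_{2K_0}$ is an alarm or was set equal to $n'$.

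\medskip\noindent\textbf{Step 4: Localization.}
Apply Theorem~\ref{thm:single} to each $(\tau_{2k-1},\tau_{2k}]$, with $\sigma=\tau_{2k-2}$, $\sigma'=\tau_{2k+1}$ and $\alpha=\delta/(2K_0)$. Its $K_0$ events hold together with probability at least $1-\delta/2$. They cover all admissible brackets, and so they cover the random brackets of Step 3. Since $\lambda\le y+\log56$ and $y\ge\log4$, we have $\lambda+\log(3\lambda)\le y+\log y+7$. Adding $b$ for the truncation of the last segment gives \eqref{eq:err}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Throughout, $x\ge y\ge100$ and $\xi\ge y^{-1/2}$.

\medskip\noindent\textbf{Step 1: Part (a).}
Choose $S$ with $|S|\le2$ such that $m_S(x,y)\le(1+\xi)\ell^\star$ and $m_S(y,x)\le(1+\xi)g^\star$. Then $\kappa/y\le4\xi^2$, and $b\le(1+wB)/B=2\xi^2R^\star$. By monotonicity and homogeneity,
\[
m_S(x+\kappa,y+\kappa)+2b\le\{(1+4\xi^2)(1+\xi)+4\xi^2\}\ell^\star\le(1+3\xi)\ell^\star .
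\]
The same calculation applies to gaps, so \eqref{eq:sep} holds. Since $\log y+7\le1.2\sqrt y$, the error in \eqref{eq:err} is at most $(1+1.2\xi+12\xi^2)R^\star\le(1+3\xi)R^\star$.

\medskip\noindent\textbf{Step 2: A testing bound.}
Let $u,v\ge y$, let $m^\star\ge R^\star$, and put $\mu=(1-\xi)m^\star$. Suppose that two laws $P,Q$ satisfy
\begin{equation}\label{eq:pair}
C_{P,Q}(s)\le\frac{(1-s)u+sv}\mu\qquad\text{for all }s\in(0,1).
\end{equation}
We claim that every positive integer $r\le(1-10\xi)m^\star$ satisfies
\begin{equation}\label{eq:six}
\int\min\big(e^{(1-\xi)u}p_r,\ e^{(1-\xi)v}q_r\big)>6 .
\end{equation}
Apply Proposition~\ref{prop:converse} with $\vartheta=1-\xi$. We have $r/\mu\le1-9\xi$. Also
\[
\eta^2=\frac4y+\frac2\mu\le\frac{4(1+B)}{(1-\xi)y}\le\frac{4\xi^2}{0.9},
\]
so $3\eta\le7\xi$. Thus $\gamma\ge\xi$, and the integral is at least $e^{\xi y}/2\ge e^{10}/2$.

\medskip\noindent\textbf{Step 3: Short segments.}
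Let $r=\ell\le(1-10\xi)\ell^\star$. Proposition~\ref{prop:pair} supplies $P\in\cQ_0$ and $Q\in\cQ_1$ satisfying \eqref{eq:pair} with $(u,v)=(x,y)$ and $m^\star=\ell^\star$. Given the labels, let the observations be independent, with law $P$ at label $0$ and $Q$ at label $1$.

Put $K'=K$ and $M=\lfloor n/(2Kr)\rfloor\ge1$. Lay out $K'$ groups, each made of $M$ consecutive slots of length $r$, with $g$ positions between successive groups. They fit, since $K(Mr+g)\le n$. Independently, each group is empty with probability $1/2$, and otherwise has one uniformly chosen occupied slot. Occupied slots get label $1$, and all other positions get label $0$. Every resulting model lies in $\cM(K,\ell,g)$.

Let $G_0$ and $G_1$ be the laws of the data in an empty and in an occupied group. Under $G_0$, the likelihood ratio is $\bar\Lambda=M^{-1}\sum_{j\le M}\Lambda_j$, where the ratios $\Lambda_j=q_r/p_r$ of the slots are i.i.d. For $z\ge0$ we have $(1-z)_+\le e^{-z}\le1-\min(1,z)/2$. The total variation distance therefore satisfies
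\[
\mathrm{TV}(G_0,G_1)=\IE_{G_0}(1-\bar\Lambda)_+\le\big(\IE_{G_0}e^{-\Lambda_1/M}\big)^M\le e^{-\Gamma/2},
\qquad\Gamma=\int\min(Mp_r,q_r).
\]
This remains valid when $Q$ is not dominated by $P$.

An estimator that finds $K_0$ also finds the parity of the number of occupied groups. The two parities are equally likely. The laws of the group data given these parities differ by the signed measure $2^{1-K'}(G_0-G_1)^{\otimes K'}$, so their total variation distance is $\mathrm{TV}(G_0,G_1)^{K'}$. The data outside the groups carry no information. Hence the average error probability of any estimator is at least
\begin{equation}\label{eq:parity}
\tfrac12\big(1-e^{-K'\Gamma/2}\big).
\end{equation}
We have $K'\ge K/2$, $M\ge n/(4Kr)$ and $r\le x/B$. Moreover, $\log(8x)\le\sqrt x\le\xi x$. It follows that
\begin{equation}\label{eq:counts}
\frac{K'M}\delta\ge\frac{e^x}{8x}\ge e^{(1-\xi)x},\qquad\frac{K'}\delta\ge\frac{e^y}2\ge e^{(1-\xi)y}.
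\end{equation}
By \eqref{eq:six}, $K'\Gamma>6\delta$. So \eqref{eq:parity} exceeds $(1-e^{-3\delta})/2$, which exceeds $\delta$ for $0<\delta\le1/4$.

\medskip\noindent\textbf{Step 4: Short gaps.}
Let $K\ge2$ and $r=g\le(1-10\xi)g^\star$. Choose $P,Q$ for $(u,v)=(y,x)$ and $m^\star=g^\star$. Use $K'=K-1\ge K/2$ groups of $M=\lfloor n/(2Kr)\rfloor$ slots. Place at least $\ell$ positions before, between and after the groups, which is possible since $K'Mr+K\ell\le n$. Now give label $0$ to the occupied slots and label $1$ to everything else.

Every resulting model lies in $\cM(K,\ell,g)$, and $K_0$ is one plus the number of occupied groups. The argument of Step 3 gives \eqref{eq:parity} with $\Gamma=\int\min(p_r,Mq_r)$. The bounds \eqref{eq:counts} still hold, so \eqref{eq:six} again gives $K'\Gamma>6\delta$. This proves (b).

\medskip\noindent\textbf{Step 5: Localization.}
Let $r=\lfloor R\rfloor+1\le(1-10\xi)R^\star$. If $\ell<r$, then part (b) applies, since $R^\star\le\ell^\star$. So assume that $\ell\ge r$.

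Lay out $K$ groups of length $\ell+r$, separated by $g$ positions of label $0$. They fit, since $K(2\ell+g)\le n$. In each group an independent fair bit decides whether the segment consists of the first $\ell$ or the last $\ell$ positions. The two choices have symmetric difference $2r>2R$. On $\mathcal E(R)$, the estimates therefore determine all $K$ bits.

Choose $P\in\cQ_0$ and $Q\in\cQ_1$ with $C_{P,Q}(1/2)\le B/(1-\xi)$, and generate independent observations as before. Finding one bit amounts to testing $P'=Q\otimes P$ against $Q'=P\otimes Q$ with $r$ observations. By concavity,
\[
C_{P',Q'}(s)=C_{P,Q}(s)+C_{P,Q}(1-s)\le\frac{2B}{1-\xi}=\frac y{(1-\xi)R^\star}.
\]
So \eqref{eq:pair} holds with $u=v=y$ and $m^\star=R^\star$, and \eqref{eq:six} gives $\int\min(p'_r,q'_r)>6\delta/K$. The Bayes error for each bit thus exceeds $3\delta/K$. The posterior factorizes over the groups. Hence the probability of finding all bits is at most $(1-3\delta/K)^K\le e^{-3\delta}<1-\delta$. \qed

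\subsection{Proofs of Corollaries \ref{cor:phase} and \ref{cor:adaptive}}

\begin{proof}[Proof of Corollary \ref{cor:phase}]
For the first claim, choose a fixed set $S$ of at most two points with $m_S(1,\beta)<a_1$ and $m_S(\beta,1)<a_0$. Take $\delta=1/\log n$. Then $x/\log n\to1$ and $y/\log n\to\beta$, so \eqref{eq:sep} holds for large $n$. Apply Theorem~\ref{thm:upper}, and note that $K\log^2(K/\delta)=o(n)$.

For the second claim, suppose that $a_1<(1-\epsilon)m(1,\beta)$ with $\epsilon\in(0,1)$. Fix $\delta$ so small that $10\xi\le\epsilon$ for every $K$. Monotonicity and homogeneity give $\liminf\ell^\star/\log n\ge m(1,\beta)$. So Theorem~\ref{thm:sharp}(b) applies for large $n$. The case $a_0<m(\beta,1)$ is the same.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adaptive}]
We use the method of \citet{lepski1990}. Take $w=1$, $\cQ_0=\{P_0\}$ and the increasing convex classes
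\[
\cQ_1^{(j)}=\{Q\ll P_0:\ \IE_QX\ge\mu_0+1/j,\ \IE_Q(X-\mu_0)^2\le j\},\qquad j\ge1,
\]
omitting those that are empty. Their distances $B_j$ are finite and nonincreasing, and $1/B_j=O(j^3)$ by \eqref{eq:Blower}. For each $j\le j_n:=\lfloor\min(\psi_n,\log n)^{1/4}\rfloor$, run \alg\ with class $\cQ_1^{(j)}$, $S=\{1/2\}$ and level $2^{-j}\delta$.

Put $K=\max(K_0,1)$ and $j^*=\lceil\max(1/d,V)\rceil$. Assumption~\ref{ass:avg} holds for all $j\ge j^*$. Uniformly over $j\le j_n$, the right sides of \eqref{eq:sep} are $O(j_n^3\log n)=o(\psi_n\log n)$. Also $K\le nB_j$ for large $n$, since $K_0\le n/(\psi_n\log n)$. So for large $n$, with probability at least $1-\delta$, all runs with $j^*\le j\le j_n$ satisfy the conclusion of Theorem~\ref{thm:upper}.

Let $R_j$ be the error bound \eqref{eq:err} for run $j$, computed with $\max(\hat K^{(j_n)},1)$ in place of $K$. It is nondecreasing in $j$. Output the run with the smallest index $j$ such that
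\[
\hat K^{(i)}=\hat K^{(j_n)}\quad\text{and}\quad|\hat I_k^{(j)}\sd\hat I_k^{(i)}|\le2R_i\qquad\text{for all $j\le i\le j_n$ and all $k$.}
\]
On the event above, $j^*$ qualifies. The selected run therefore has $K_0$ segments, each within $2R_{j^*}$ of the corresponding segment of run $j^*$. Its error is at most $3R_{j^*}\le M\log(K/\delta)$.
\end{proof}

\subsection{Additional propositions}\label{se:add}
We use the following form of the minimax theorem of \citet{fan1953}. Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be a convex set. If $F:\mathcal A\times\mathcal B\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal A}\sup_{\mathcal B}F=\sup_{\mathcal B}\min_{\mathcal A}F$.

\begin{proof}[Proof of Lemma \ref{lem:score}]
The set $\mathcal A=\{h:|h|\le M\}$ is convex and weakly compact in $L^2(\nu)$. Put
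\[
F(h;P,Q)=(1-s)\IE_Pe^{sh}+s\,\IE_Qe^{-(1-s)h}.
\]
This function is affine in $(P,Q)$. In $h$ it is convex and, by dominated convergence, norm continuous on $\mathcal A$. It is therefore weakly lower semicontinuous.

Given $(P,Q)$, let $h$ be $\log(q/p)$ truncated to $[-M,M]$. Considering the three cases of the truncation, we get
\[
(1-s)pe^{sh}+sqe^{-(1-s)h}\le p^{1-s}q^s+pe^{-sM}+qe^{-(1-s)M}.
\]
For large $M$ it follows that $\sup_{P,Q}\min_hF\le e^{-c(s)}$. The minimax theorem yields one function $h$ with $(1-s)\alpha_0+s\alpha_1\le e^{-c(s)}$, where $\alpha_0=\sup_P\IE_Pe^{sh}$ and $\alpha_1=\sup_Q\IE_Qe^{-(1-s)h}$. For $h_s=h+\log(\alpha_1/\alpha_0)$, both suprema equal $\alpha_0^{1-s}\alpha_1^s\le(1-s)\alpha_0+s\alpha_1$.
\end{proof}

\begin{proposition}\label{prop:avg}
Grant Assumption~\ref{ass:avg}. Let $f$ be bounded, with $\IE_Qe^f\le1$ for all $Q\in\cQ_i$. If $(r,r']$ is a pure grid interval of type $i$, then $\IE\big[\exp\sum_{r<t\le r'}f(Y_t)\mid\cF_r\big]\le1$.
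\end{proposition}

\begin{proposition}\label{prop:pair}
If $u,v>0$ and $0<\mu<m(u,v)$, then some $P\in\cQ_0$ and $Q\in\cQ_1$ satisfy \eqref{eq:pair}.
\end{proposition}

\begin{proposition}\label{prop:converse}
Let $u,v\ge y>0$ and $\mu>0$, and let $P,Q$ be any two laws satisfying \eqref{eq:pair}. Put $\eta=(4/y+2/\mu)^{1/2}$. Let $r$ be a positive integer and $\vartheta\in(0,1]$, and suppose that $\gamma:=\vartheta-r/\mu-3\eta\ge0$. Then
\[
\int\min\big(e^{\vartheta u}p_r,\ e^{\vartheta v}q_r\big)\ge\tfrac12e^{\gamma y}.
\]
\end{proposition}

\begin{proposition}\label{prop:grid}
Let $\epsilon\in(0,1]$ and $j_0=\lceil\log(x/\epsilon)/\log(1+\epsilon)\rceil$. Let $S$ consist of the points with odds $s/(1-s)=(1+\epsilon)^j$, for integers $|j|\le j_0$. Then $m_S(u,v)\le(1+\epsilon)m(u,v)$ whenever $1/x\le u/v\le x$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
Since $w$ divides $b$, successive conditioning reduces the claim to a single window of length $w$. Let $\phi_t=\IE[e^{f(Y_t)}\mid\cF_{t-1}]>0$. By the arithmetic-geometric mean inequality and Assumption~\ref{ass:avg}, $\prod_t\phi_t\le(w^{-1}\sum_t\phi_t)^w\le1$ almost surely. Hence $\prod_te^{f(Y_t)}\le\prod_t(e^{f(Y_t)}/\phi_t)$. The last product has conditional mean one.
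\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
Write $z_s=(1-s)u+sv$. For $s\in[0,1]$, put
\[
F(s;P,Q)=e^{z_s/\mu}\int_{\{pq>0\}}p^{1-s}q^s .
\]
This is continuous and convex in $s$. It is concave in $(P,Q)$ for $0<s<1$, and by continuity also for $s\in\{0,1\}$. Let $\bar F(s)=\sup_{P,Q}F(s;P,Q)$. Since $C(s)\le z_s/m(u,v)$, we have on $(0,1)$
\[
\bar F(s)=e^{z_s/\mu-C(s)}\ge\exp\Big\{\min(u,v)\Big(\frac1\mu-\frac1{m(u,v)}\Big)\Big\}>1 .
\]
The function $\bar F$ is finite and convex, so $\bar F(s)\le(1-s)\bar F(0)+s\bar F(1)$. Letting $s$ tend to $0$ and to $1$ extends the lower bound to the endpoints. The minimax theorem now gives a pair with $\min_sF(s;P,Q)\ge1$, which is \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
We follow the tilting argument of \citet{sgb1967}, with a variance bound that holds for all $P,Q$. Write $z_s=(1-s)u+sv$ and $\chi=C_{P,Q}$. The function $\chi$ is finite, concave and smooth on $(0,1)$. Let $\IE_s$ denote expectation under the density $f_s=e^{\chi(s)}p^{1-s}q^s$. Put $W=\log(q/p)$, so that $\IE_sW=-\chi'(s)$.

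Set
\[
V_0=\log(f_s/p)=\chi(s)+sW,\qquad V_1=\log(f_s/q)=\chi(s)-(1-s)W .
\]
Then $\IE_se^{-V_i}\le1$ and $(1-s)V_0+sV_1=\chi(s)$. The inequality $t+e^{-t}-1\ge t_-^2/2$ gives $0\le\IE_s(V_i)_-^2\le2\IE_sV_i$. Also $sW_-\le\chi(s)+(V_0)_-$ and $(1-s)W_+\le\chi(s)+(V_1)_-$. Therefore
\begin{align*}
s^2(1-s)^2\IE_sW^2&\le(1-s)^2\big(2\chi(s)^2+4\IE_sV_0\big)+s^2\big(2\chi(s)^2+4\IE_sV_1\big)\\
&\le2\chi(s)^2+4\chi(s).
\end{align*}
Since $r\le\mu$, $\chi(s)\le z_s/\mu$ and $z_s\ge y$, we conclude that
\begin{equation}\label{eq:var}
r\,s^2(1-s)^2\IE_sW^2\le\eta^2z_s^2 .
\end{equation}

Put $\Psi(s)=\vartheta z_s-r\chi(s)$ and $\varrho(s)=\sqrt2\,\eta z_s/(s(1-s))$. The function $\Psi'$ is nondecreasing. So the continuous function $\Psi'(s)-(1-2s)\varrho(s)$ tends to $-\infty$ as $s\downarrow0$ and to $+\infty$ as $s\uparrow1$. Fix a zero $s$ of this function.

Under $f_s^{\otimes r}$, the variable $U=\log\{e^{\vartheta v}q_r/(e^{\vartheta u}p_r)\}$ has mean $\Psi'(s)=(1-2s)\varrho(s)$. By \eqref{eq:var}, its variance is at most $\varrho(s)^2/2$. Chebyshev's inequality shows that, with probability at least $1/2$,
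\[
-2s\varrho(s)\le U\le2(1-s)\varrho(s).
\]
On this event, $\min\{-sU,(1-s)U\}\ge-2s(1-s)\varrho(s)\ge-3\eta z_s$. Wherever $f_s^{\otimes r}>0$, we have
\[
e^{\vartheta u}p_r=e^{\Psi(s)-sU}f_s^{\otimes r},\qquad e^{\vartheta v}q_r=e^{\Psi(s)+(1-s)U}f_s^{\otimes r}.
\]
The integral is thus at least $\frac12e^{\Psi(s)-3\eta z_s}\ge\frac12e^{\gamma z_s}\ge\frac12e^{\gamma y}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
With $t=s/(1-s)$,
\[
\frac{(1-s)u+sv}{C(s)}=\frac{u+tv}{C(s)/(1-s)}=\frac{u/t+v}{C(s)/s}.
\]
Let $t_0=(1+\epsilon)^{j_0}\ge x/\epsilon$. If $t\le t_0$, round $t$ up to the nearest odds $t'$ of a point of $S$. Then either $t'\le(1+\epsilon)t$ or $t'=1/t_0\le\epsilon u/v$. In the middle expression, the numerator grows by a factor of at most $1+\epsilon$, and the denominator does not decrease. If $t>t_0$, replace $t$ by $t_0$ in the last expression. Its denominator does not decrease, and $u/t_0\le\epsilon v$.
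\end{proof}

\end{document}
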